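# Computational Limits of Nonparametric Likelihood Ratio Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonparametric likelihood ratio (n.l.r.) interval for a functional $T$ is its range over a convex set of reweightings of the sample. For the mean it is easy to compute. This article gives worst case lower bounds for other functionals, at every fixed confidence level, when the dimension of the data may grow. The upper limit for the squared length of a mean vector is NP-hard to compute. For one least squares coefficient, a simple iteration converges geometrically if a diagnostic $\kappa$ is below a constant. With a larger constant bound on $\kappa$ (3 at the 95% level), it is NP-hard to decide whether the interval contains zero. With no bound on $\kappa$, it is NP-hard to approximate the length of the interval from $n$ observations within a factor $2^{n^{1-\gamma}}$, for any $\gamma>0$, although a randomized algorithm attains a factor $n^{O(n)}$. Again with no bound on $\kappa$, and assuming the exponential time hypothesis, no polynomial time algorithm can tell a p-value above 0.99 from one below 0.01.

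## 1. Introduction

Let $F$ put weight $w_i$ on the $i$th of $n$ observations, and let $R(F)=\prod nw_i$. For a continuous functional $T$, Owen (1985) proposed the confidence interval
$$I_c=[T_L,T_U]=\{T(F):R(F)\ge c\},$$
now called the empirical likelihood interval. The nominal 95% interval has $-2\log c=3.84$.

Owen reduced the computation for the mean to finding a zero in one dimension, and that for monotone M-estimates to a family of means. He left the cost for other functionals open. He noted that the convexity of the region $R\ge c$ might help, and also that the optimization might prove more expensive than the bootstrap. This article shows that his tractability results cannot be extended to quadratic functionals, or to a regression coefficient, unless P = NP.

The data are rational numbers and their dimension is part of the input. The constant $c\in(0,1)$ is fixed. We assume that $j$ digits of $c$ can be computed in time polynomial in $j$, as is true of the usual thresholds. The exponential time hypothesis (ETH) says that, for some $\eta>0$, 3-SAT in $N$ variables cannot be solved in time $O(2^{\eta N})$. It implies that the clique number of a graph on $N$ vertices cannot be found in time $2^{o(N)}$ (Impagliazzo, Paturi and Zane 2001).

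Section 2 treats the squared length of a mean vector. Section 3 treats a least squares coefficient and locates the onset of hardness, up to a constant factor in $\kappa$. Section 4 shows that for general regression data even very crude approximation is hard. Section 5 discusses the scope of the results.

Testing a value for a whole vector mean or regression parameter is a convex problem (Owen 1990, 1991). An interval for one component requires a further optimization over nuisance parameters, which is usually done by local methods (Owen 2001, chapter 12). The difficulty of nonlinear constraints led to the sequential linearization of Wood, Do and Broom (1996) and to the jackknife empirical likelihood of Jing, Yuan and Zhou (2009). We know of no earlier hardness theorem for n.l.r. intervals.

The closest result is that of Moitra and Rohatgi (2023). Following Broderick, Giordano and Meager (2020), they ask how much weight must be deleted from a sample to bring a least squares coefficient to zero. They show that under ETH this cannot be computed exactly in time $n^{o(d)}$ with $d$ covariates. There the weights may vanish and the amount deleted is not fixed. Here the likelihood budget is fixed, and at the 95% level every $nw_i$ stays between 0.05 and 4.5.

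Several tools are borrowed. The use of the Motzkin–Straus theorem to make optimization on a sphere hard is due to Nesterov (2003); see also Hillar and Lim (2013). Barak et al. (2012) proved the hardness of the $2\to4$ matrix norm, to which our examples reduce. The encoding of a matrix product in section 4 is in the spirit of Valiant (1979).

## 2. N.l.r. intervals for the length of a mean vector

Put
$$K=-\log c,\qquad \delta_i=nw_i-1,\qquad \varphi(t)=t-\log(1+t),\qquad \Psi(\delta)=\sum\varphi(\delta_i).$$
The region $R\ge c$ is then $\mathcal B=\{\delta:\sum\delta_i=0,\ \Psi(\delta)\le K\}$. Throughout, $|\cdot|$ is the Euclidean norm. The constants $C$, and those implied by $O(\cdot)$, depend only on $c$.

Let $v_-<1<v_+$ solve $\varphi(v-1)=K$. Since $\varphi\ge0$ and $\varphi''(t)=(1+t)^{-2}$, the inequality $\Psi(\delta)\le K$ implies
$$v_-\le1+\delta_i\le v_+,\qquad \delta_i^2\le2\varphi(\delta_i)\min(v_+,1+|\delta_i|)^2,\qquad \varphi(\delta_i)=\tfrac12\delta_i^2+O(|\delta_i|^3).\tag{1}$$
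In particular $|\delta|\le\rho$, where $\rho=v_+\sqrt{2K}$.

For a nonzero matrix $A$ with rows $\alpha_1,\dots,\alpha_m\in\mathbb R^N$, let
$$q=q(A)=\max_{|x|=1}\Big(\sum_j(\alpha_j\cdot x)^4\Big)^{1/2}.$$
This is the square of the $2\to4$ norm of $A$. Two applications of the Cauchy–Schwarz inequality give
$$|\tilde x^TA^T\operatorname{diag}(z)Ax|\le q\,|\tilde x|\,|z|\,|x|.\tag{2}$$
Equality holds when $x=\tilde x$ is a maximizer $x^*$ and $z$ is the unit vector $z^*$ with $z_j^*=(\alpha_j\cdot x^*)^2/q$.

**Lemma 1**

*From a graph with $N\ge2$ vertices and clique number $\omega$, one can construct in polynomial time an integer $P\ge N$, of size polynomial in $N$, and a matrix $A$ with $N$ columns and entries $0,\pm1$, such that*
$$A^TA=3P\,I\qquad\text{and}\qquad q^2=3P+6(1-1/\omega).$$

**Proof:** Take a list of $P\ge N$ vectors in $\{\pm1\}^N$ whose coordinates, for a random member of the list, are uniform and 4-wise independent. Alon, Babai and Itai (1986) construct such a list in polynomial time. The rows of $A$ are these vectors, the vectors $e_i\pm e_j$ for each edge $ij$, and $2(P-\deg i)$ copies of each $e_i$.

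Clearly $A^TA=3P\,I$. The sign vectors contribute $P(3|x|^4-2\sum x_i^4)$ to $\sum(\alpha_j\cdot x)^4$, and an edge contributes $2x_i^4+2x_j^4+12x_i^2x_j^2$. The total over all rows is therefore
$$3P|x|^4+12\sum_{\text{edges}}x_i^2x_j^2.$$
By Motzkin and Straus (1965), the maximum of the last sum over $|x|=1$ is $(1-1/\omega)/2$. ∎

Different clique numbers give values of $q^2$ at least $6/N^2$ apart. In each reduction below we may assume that $N$ is large.

**Theorem 1**

*Let $T(F)=|\sum w_iX_i|^2$ for vectors $X_i$ with entries $0,\pm1$. For every fixed $c$ it is NP-hard to compute $T_U$ with relative error $n^{-3/2}$.*

**Proof:** Let the sample consist of $M=(NP)^5$ copies of each $\alpha_j$ and of each $-\alpha_j$ from Lemma 1. For a unit vector $x$ put $Y_i=x\cdot X_i/\sqrt{6PM}$. Then
$$n\sqrt{T_U/(6PM)}=\max_{|x|=1}\ \max_{\delta\in\mathcal B}\ \sum\delta_iY_i.$$
We have $\sum Y_i=\sum Y_i^3=0$, $\sum Y_i^2=1$ and $|Y_i|\le M^{-1/2}$. Put $h=\sqrt{2K}$ and $b=\frac14\sum Y_i^4-\frac1{2n}$, so that $b=O(1/M)$. We claim that
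$$\max_{\delta\in\mathcal B}\sum\delta_iY_i=h+h^3b+O(M^{-3/2}).\tag{3}$$

For the upper bound, use $\delta u\le\varphi(\delta)-u-\log(1-u)$ with $u_i=h(Y_i-h/n)$. Up to errors $O(M^{-3/2})$, the sums of $u_i^2$, $u_i^3$, $u_i^4$ and $|u_i|^5$ are $h^2+h^4/n$, $-3h^4/n$, $h^4\sum Y_i^4$ and $0$. Hence
$$h\sum\delta_iY_i=\sum\delta_iu_i\le K+\tfrac12h^2+h^4b+O(M^{-3/2}).$$

For the lower bound, take $\delta_i=tY_i+t^2(Y_i^2-1/n)$ with $t$ bounded. Then $\sum\delta_i=0$ and $\sum\delta_iY_i=t$. Expanding $\varphi$ to fourth order gives $\Psi(\delta)=\frac12t^2-t^4b+O(M^{-3/2})$. So $t=h+h^3b-CM^{-3/2}$ is feasible, and (3) follows.

Maximizing (3) over $x$ gives
$$n\sqrt{\frac{T_U}{6PM}}=h+h^3\Big(\frac{q^2}{72P^2M}-\frac1{2n}\Big)+O(M^{-3/2}).$$
Different clique numbers change the main term by at least $h^3/(12N^2P^2M)$. This is of larger order than $M^{-3/2}\ge n^{-3/2}$, so the approximation to $T_U$ determines $\omega$. ∎

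If $\Psi$ were replaced by its quadratic approximation, this would be an eigenvalue problem. The hardness here comes from the shape of the likelihood region itself.

## 3. N.l.r. intervals for a regression coefficient

Let $X$ be an $n\times d$ matrix of rank $d$ and let $y\in\mathbb R^n$. The observations are the rows of $(X,y)$. The functional is the last coefficient of the weighted least squares fit,
$$\beta(\delta)=e_d^T(X^TVX)^{-1}X^TVy,\qquad V=I+\operatorname{diag}(\delta).$$
Rescaling $V$ to have trace $n$ does not change $\beta$ and does not increase $\Psi$. So $I_c$ is also the range of $\beta$ over the set $\Psi\le K$, with no condition on $\sum\delta_i$.

Let $a=X(X^TX)^{-1}e_d$, so that $\beta(0)=a^Ty$, and let $r$ be the vector of ordinary residuals. Put
$$s=\Big(\sum a_i^2r_i^2\Big)^{1/2},\qquad \kappa=\frac{\|a\|_\infty\|r\|_\infty}{s},$$
with $\kappa=\infty$ if $s=0$. The quantity $s$ is the standard error of White (1980). Subtracting $t$ times the last covariate from $y$ translates $I_c$ by $-t$ and leaves $a$ and $r$ unchanged. Deciding whether $t\in I_c$ is therefore the same problem as deciding whether $0\in I_c$.

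Section 4 of Owen (1985) points to an iteration on the influence values. In our notation, let $\delta^0=0$ and let $\delta^{j+1}$ maximize $\nabla\beta(\delta^j)\cdot\delta$ over $\mathcal B$. Each step costs one weighted fit and one n.l.r. limit for a mean. The proof below is the standard argument for strongly convex sets, which goes back to Levitin and Polyak (1966). What matters here is that the only condition needed is on $\kappa$.

**Theorem 2**

*There is a constant $\kappa_0=\kappa_0(c)>0$ such that $\kappa\le\kappa_0$ implies $|\beta(\delta^j)-T_U|\le Cs2^{-j}$ for all $j$, whatever $n$ and $d$ are. The same holds for $T_L$, with minimization in place of maximization.*

**Proof:** Let $a(\delta)=X(X^TVX)^{-1}e_d$, let $r(\delta)$ be the residuals of the weighted fit, and let $H(\delta)=X(X^TVX)^{-1}X^T$. On $\mathcal B$ we have $\|H(\delta)\|\le1/v_-$. The normal equations give $\partial\beta/\partial\delta_i=a_i(\delta)r_i(\delta)$ and
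$$a(\delta')-a(\delta)=-H(\delta')\operatorname{diag}(\delta'-\delta)\,a(\delta).$$
The same identity holds for $r$. Taking $\delta=0$ shows that $\|a(\delta')\|_\infty\le C\|a\|_\infty$ and $\|r(\delta')\|_\infty\le C\|r\|_\infty$ on $\mathcal B$. Using the identities again,
$$|\nabla\beta(\delta')-\nabla\beta(\delta)|\le C\kappa s\,|\delta'-\delta|.\tag{4}$$
The vector $\nabla\beta(0)$ has length $s$, and its entries sum to $a^Tr=0$. So for small $\kappa$, throughout $\mathcal B$, the gradient has length at most $2s$ and its projection on the hyperplane $\sum\delta_i=0$ has length at least $s/2$.

Let $g$ lie in that hyperplane with $|g|\ge s/2$, and let $\delta_g$ maximize $g\cdot\delta$ on $\mathcal B$. Then $\Psi(\delta_g)=K$, and $g$ is the projection of $\lambda\nabla\Psi(\delta_g)$ for some $\lambda>0$. Since $|\nabla\Psi|\le\rho/v_-$, we have $\lambda\ge sv_-/(2\rho)$. Since $\varphi''\ge v_+^{-2}$, every $\delta\in\mathcal B$ satisfies
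$$g\cdot(\delta_g-\delta)\ge\frac{\lambda}{2v_+^2}|\delta_g-\delta|^2.$$
Adding this to the same inequality for a second vector $g'$ gives $|\delta_g-\delta_{g'}|\le C|g-g'|/s$.

By (4), the iteration is a contraction of $\mathcal B$ with constant $C\kappa\le1/2$. Any maximizer of $\beta$ on the convex set $\mathcal B$ is a fixed point. So $\delta^j$ is within $\rho2^{-j}$ of the maximizer, and the bound on the gradient finishes the proof. Replacing $y$ by $-y$ gives the result for $T_L$. ∎

The next theorem shows that $\kappa_0$ cannot be replaced by a large constant, for this or any other polynomial time algorithm, unless P = NP. At the 95% level its threshold $4/\sqrt K$ is below 2.9.

**Theorem 3**

*Fix $c$, $\gamma>0$ and $\kappa_1>4/\sqrt K$. Consider data sets for which $\kappa\le\kappa_1$, $d\le n^\gamma$, the columns of $X$ are orthogonal, and every leverage is at most $1/d$. On this class it is NP-hard to compute $T_U$ to within $sn^{-\gamma}$, and it is NP-hard to decide whether $0\in I_c$. Under ETH, neither can be done in time $2^{o(d)}$ times a polynomial in the input length.*

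**Proof:** Take $A$ from Lemma 1. Fix an integer $j_1\ge2$ for which $q^3=o(N^{2j_1-2})$, and then an integer $j_2>(4j_1+2)/\min(1,\gamma)$. Put $M=N^{2j_2}$ and $L=N^{j_2-j_1}$. Choose a rational $\lambda>0$ such that $b=\sqrt2\lambda$ satisfies $1/\kappa_1\le b\le\sqrt K/4$.

Write an observation as $(\xi,t;y)$, where $\xi\in\mathbb R^N$ and $t$ is the last covariate. There are four kinds:

1. $M$ copies of each of $(e_i,\pm1;0)$, for $i\le N$;
2. $M$ copies of each of $(e_i,0;\pm1)$, for $i\le N$;
3. $M$ copies of each of $(0,1;\pm\lambda/\sqrt M)$;
4. one copy of $(L\alpha_j,0;0)$, for $j\le m$.

Put
$$a_0=\frac1{2(N+1)M},\qquad g=4M+3PL^2,\qquad \theta=\frac{2M}g,\qquad \epsilon=\frac{L^2}g.$$
Then $1/4\le\theta\le1/2$, $\epsilon$ is of exact order $N^{-2j_1}$, and $\nu=\epsilon q$ tends to zero.

We have $X^TX=\operatorname{diag}(gI,1/a_0)$ and $X^Ty=0$. So $r=y$ and $a_i=a_0t_i$, which gives $s=ba_0$ and $\kappa=1/b$. The leverages are at most $\max(\epsilon N,1/M)$, and $d=N+1$. Thus the data belong to the stated class.

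Let $z$ be the part of $\delta$ on observations of the fourth kind, and put $\zeta=|z|$ and $Z=\operatorname{diag}(z)$. Define

- $p_i=(2M)^{-1/2}\sum\delta t$, summed over the first kind with $\xi=e_i$;
- $p_i'=(2M)^{-1/2}\sum\delta y$, summed over the second kind with $\xi=e_i$;
- $u=b^{-1}\sum\delta y$, summed over the third kind.

These are the components of $\delta$ along orthonormal vectors.

Suppose $\Psi(\delta)\le K$. The blocks of $X^TVX$ are
$$g\{I+\epsilon A^TZA+O(M^{-1/2})\},\qquad \sqrt{2M}\,p,\qquad a_0^{-1}\{1+O(M^{-1/2})\},$$
and $X^TVy=(\sqrt{2M}\,p',\,bu)$. By (2), $\|\epsilon A^TZA\|\le\nu\zeta\le\nu\rho$. Eliminating the first $N$ coefficients gives
$$\beta/a_0=bu-\theta\,p^T(I+\epsilon A^TZA)^{-1}p'+O(M^{-1/2}).\tag{5}$$

Averaging $\delta$ over each group of $M$ copies does not change $\beta$ and does not increase $\Psi$. After averaging, $|\delta_i|\le\rho M^{-1/2}$ in these groups. So (1) gives
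$$\tfrac12(u^2+|p|^2+|p'|^2)+\Psi(z)\le K+O(M^{-1/2}).\tag{6}$$
Conversely, any $(u,p,p',z)$ for which the left side of (6) is at most $K-CM^{-1/2}$ arises from a feasible $\delta$. To see this, take the corresponding combination of the orthonormal vectors.

Put $\Lambda=(1-\nu\zeta)^{-1}$. The second term of (5) is at most $\theta\Lambda(|p|^2+|p'|^2)/2$. Insert (6) and maximize over all real $u$. This shows that $\beta/a_0\le f(z)+O(M^{-1/2})$, where
$$f(z)=\frac{b^2}{2\theta\Lambda}+\theta\Lambda\{K-\Psi(z)\}=f_0+D\nu\zeta-\theta\Lambda\Psi(z)+O(\nu^2\zeta^2).$$
Here $f_0=\theta K+b^2/(2\theta)$ and $D=\theta K-b^2/(2\theta)$. Since $b^2\le\theta^2K$, we have $K/8\le D\le K/2$.

Because $\Psi(z)\ge\zeta^2/(2v_+^2)$, we have $f(z)\le f_0$ unless $\zeta=O(\nu)$. When $\zeta=O(\nu)$,
$$f(z)=f_0+D\nu\zeta-\tfrac12\theta\zeta^2+O(\nu^3)\le f_0+\frac{D^2\nu^2}{2\theta}+O(\nu^3).$$

This bound is attained, up to the error terms. Take $\zeta=D\nu/\theta$ and $z=-\zeta z^*$. By the equality case of (2), $x^*$ is an eigenvector of $(I+\epsilon A^TZA)^{-1}$ with eigenvalue $\Lambda$. Take $u=b/(\theta\Lambda)$, which has $u^2\le K$. Spend the rest of the budget $K-CM^{-1/2}$ on $p=-p'$ parallel to $x^*$. We conclude that
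$$T_U/a_0=f_0+\frac{D^2\epsilon^2}{2\theta}\,q^2+O(\epsilon^3q^3+M^{-1/2}).$$

Everything in the main term except $q$ is known. Different clique numbers change it by at least a constant times $N^{-4j_1-2}$. By the choice of $j_1$ and $j_2$, both the error term and $n^{-\gamma}$ are of smaller order. So an approximation to $T_U$ within $sn^{-\gamma}$ determines $\omega$.

For the decision problem, take a rational $t$ near the midpoint of the predicted values of $T_U$ for clique numbers $j-1$ and $j$. Then $t>\beta(0)$, and $t\in I_c$ exactly when $\omega\ge j$. The statement under ETH follows because $d=N+1$ and $n$ is polynomial in $N$. ∎

## 4. Approximating the interval

Without a bound on $\kappa$, even the order of magnitude of the interval is hard to find. The following design makes the coefficient a product of $k$ trilinear forms of the type (2), which amplifies small differences in $q$.

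Let $A$ be any nonzero integer matrix and let $k\ge1$. Split the covariates into blocks $1,\dots,3k$ of sizes $N,N,1,N,N,1,\dots$. The last block is the covariate of interest. Regard the response as block 0, of size 1.

For $\ell=1,\dots,3k$, *link* $\ell$ consists of pairs of observations. The two members of a pair have $\xi$ in block $\ell-1$, have $\xi'$ and $-\xi'$ respectively in block $\ell$, and are zero elsewhere. There is one pair for each $(\xi,\xi')$ in the list
$$\{(1,e_i)\}_{i\le N},\qquad \{(\alpha_j,\alpha_j)\}_{j\le m},\qquad\text{or}\qquad\{(e_i,1)\}_{i\le N},$$
according as $\ell\equiv1$, $2$ or $0\pmod 3$.

For each covariate add one *anchor* observation, in which that covariate equals $L$ and every other entry is zero. Here $L$ is the least positive integer with $L^2\ge6kB$, where $B=4N+2\sum|\alpha_j|^2$. The sample size is $n=k(6N+2m+1)$.

**Lemma 2**

*For this design, both $T_U$ and $-T_L$ equal $\Gamma q^ke^{O(\sqrt k)}$, where $\Gamma=(4K/3k)^{3k/2}L^{-6k}$.*

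**Proof:** Let $u_\ell$ be the vector of differences between the weights $1+\delta_i$ of the two members of each pair in link $\ell$. According as $\ell\equiv1,2,0$, put
$$C_\ell=u_\ell,\qquad C_\ell=A^T\operatorname{diag}(u_\ell)A,\qquad C_\ell=u_\ell^T.$$
The matrix $G=X^TVX$ is block tridiagonal with $G_{\ell,\ell-1}=C_\ell$. The vector $X^TVy$ is $C_1$ in block 1 and zero elsewhere. Block elimination gives
$$\beta=(-1)^{3k-1}S_{3k}^{-1}C_{3k}\cdots S_2^{-1}C_2S_1^{-1}C_1,$$
where $S_1=G_{11}$ and $S_\ell=G_{\ell\ell}-C_\ell S_{\ell-1}^{-1}C_\ell^T$. Up to sign, $\beta$ is a product of $k$ scalars
$$f_j=S_{3j}^{-1}\;u_{3j}^TS_{3j-1}^{-1}\,A^T\operatorname{diag}(u_{3j-1})A\,S_{3j-2}^{-1}u_{3j-2}.$$

Let $\mu_\ell$ be the smallest value of $1+\delta_i$ among the anchors of block $\ell$. The quadratic form of $S_\ell$ is the minimum of that of $G$ over the earlier blocks, with the later blocks set to zero. Therefore
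$$L^2\mu_\ell I\preceq S_\ell\preceq G_{\ell\ell}.\tag{7}$$

For the upper bound, let $K_\ell$ and $K_\ell'$ be the contributions to $\Psi$ of link $\ell$ and of the anchors of block $\ell$. By (1),
$$|u_\ell|\le2\sqrt{K_\ell}\,e^{C\sqrt{K_\ell}},\qquad 1/\mu_\ell\le e^{C\sqrt{K'_\ell}}.$$
By (2) and (7), $|\beta|\le L^{-6k}q^k\prod_\ell|u_\ell|/\mu_\ell$. Since $\sum(K_\ell+K'_\ell)\le K$,
$$\prod2\sqrt{K_\ell}\le(4K/3k)^{3k/2},\qquad \sum\big(\sqrt{K_\ell}+\sqrt{K'_\ell}\big)\le\sqrt{6kK}.$$
Hence $|\beta|\le\Gamma q^ke^{C\sqrt k}$.

For the lower bound, give the anchors weight 1, and give the pairs of a link weights $1\pm t_i$. Take $t=\tau z^*$ if $\ell\equiv2$ and $t=\tau x^*$ otherwise, where $\tau^2=1-e^{-K/3k}$. Each link contributes
$$-\sum\log(1-t_i^2)\le-\log(1-\tau^2)=K/3k$$
to $\Psi$, so these weights are feasible.

Now $G_{\ell\ell}\preceq(L^2+B)I$. By (7), $L^2S_\ell^{-1}$ lies between $(1-1/6k)I$ and $I$. From (2) and its equality case,
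$$f_j\ge L^{-6}(2\tau)^3q\,(1-1/6k)(1-1/3k)\ge L^{-6}(2\tau)^3q\,(1-1/2k).$$
Using $1-e^{-x}\ge xe^{-x/2}$, we get $|\beta|\ge\frac12e^{-K/4}\,\Gamma q^k$. Changing the sign of $t$ in link 1 changes the sign of $\beta$, so the bound applies to both endpoints. ∎

**Theorem 4**

*Fix $c$ and $\gamma>0$, and consider arbitrary regression data of full rank. It is NP-hard to approximate the length of $I_c$ within a factor $2^{n^{1-\gamma}}$. On the other hand, a randomized polynomial time algorithm finds the length within a factor $n^{O(n)}$, with probability at least $3/4$.*

**Proof:** Use Lemma 2 with the matrix of Lemma 1. The logarithm of the length is
$$\log\Gamma+k\log q+O(\sqrt k).$$
Different clique numbers change $k\log q$ by at least $k/\{N^2(P+2)\}$. Also $n/k$ is polynomial in $N$. If $k$ is a sufficiently high fixed power of $N$, the change is of larger order than $\sqrt k+n^{1-\gamma}$. The approximation then determines $\omega$.

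For the algorithm, choose a rational $\tau\le\min(1/2,\sqrt{K/n})$ that is at least half this bound. Since $\varphi(t)\le t^2$ for $|t|\le1/2$, the cube $[-\tau,\tau]^n$ lies in the set $\Psi\le K$. Draw each $\delta_i$ independently and uniformly from $4n+1$ equally spaced points spanning $[-\tau,\tau]$. Report $|\beta(\delta)-\beta(0)|$, which cannot exceed the length.

By Cramer's rule,
$$\beta(\delta)-\beta(0)=Q(\delta)/\det(X^TVX),$$
where $Q$ is affine in each $\delta_i$, because each weight enters the determinant through a matrix of rank one. By (1), the denominator varies by a factor of at most $C^n$ over the set $\Psi\le K$.

Let $\delta^*$ maximize $|\beta-\beta(0)|$ on that set. The maximum is at least half the length, and we may assume it is positive. Replace the coordinates of $\delta^*$ one at a time by those of $\delta$. The grid spacing is $h=\tau/2n$, and at most one grid point is closer than $h/2$ to the zero of a nonzero affine function. At any other grid point the replacement divides $|Q|$ by at most $1+2(\rho+\tau)/h=O(n^{3/2})$. All $n$ replacements are of this kind with probability at least $1-n/(4n+1)>3/4$. ∎

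Thus the exponent $1-\gamma$ cannot be raised above 1, unless NP has randomized polynomial time algorithms.

One might hope at least to separate clearly significant coefficients from clearly insignificant ones. For this question we use a consequence of Theorem 2.5 of Barak et al. (2012): *under ETH, no polynomial time algorithm approximates the $2\to4$ norm of a matrix within any constant factor.*

**Theorem 5**

*Assume ETH and fix any $0<c_1<c_2<1$. No polynomial time algorithm, given arbitrary regression data of full rank, answers yes whenever $0\in I_{c_2}$ and no whenever $0\notin I_{c_1}$.*

**Proof:** Given a nonzero rational matrix $A$, scale it to have integer entries, and build the design of Lemma 2 with $k=1$. The design does not depend on $c$. At both levels, $T_U$ is within a constant factor of $L^{-6}q$, and $T_L<0$.

By translating the response, apply the supposed algorithm to the values $t=2^jL^{-6}$. Since $1\le q\le\sum|\alpha_j|^2$, only polynomially many integers $j$ need be tried. The answer is yes if $t\le T_U(c_2)$ and no if $t>T_U(c_1)$. The largest $t$ answered yes therefore lies between $T_U(c_2)/2$ and $T_U(c_1)$. This gives $q$ within a constant factor, contradicting the result just quoted. ∎

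In terms of the chisquare calibration, the p-values that cannot be separated may be any two fixed numbers in $(0,1)$, such as 0.99 and 0.01.

## 5. Final remarks

These are worst case results. Suppose $d$ is fixed and the observations are i.i.d., with finite fourth moments, a nonsingular second moment matrix of the covariates, and a positive asymptotic variance for the coefficient. Then $n\|a\|_\infty$ and $\|r\|_\infty$ are $o_p(n^{1/4})$, while $s$ is of exact order $n^{-1/2}$. So $\kappa\to0$ in probability, and Theorem 2 applies with probability tending to one.

Theorem 3 shows that an orthogonal design, small leverages and a large ratio of $n$ to $d$ are no substitute for a small $\kappa$. Its hard instances are strongly heteroscedastic: the large residuals occur where $a_i=0$. The instances of section 4 are more extreme and have $s=0$. None of the constructed designs has an intercept column.

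Two questions remain. We have not tried to close the gap between the constants $\kappa_0$ and $4/\sqrt K$. We have also proved Theorem 5 only under ETH. The same reduction would turn NP-hardness of approximating the $2\to4$ norm within every constant factor into NP-hardness of the testing problem.

A percentile bootstrap interval costs one least squares fit per resample, whatever the data are. The possibility raised by Owen (1985), that optimizing over the likelihood region may be more expensive than resampling, is therefore realized for a single regression coefficient. Unless P = NP, the difference in worst case cost exceeds every polynomial.
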